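# The Exact $\ell_p$ Error Gain of the Inexact Alternating Minimization Algorithm for Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly the distributed inexact alternating minimization algorithm (inexact AMA) of Pu, Jones and Zeilinger can amplify local computational errors. We assume strongly convex local costs, closed convex local constraints, a dual solution, and a step-size no larger than the convexity modulus. For every $1<p<\infty$, the worst-case $\ell_p$ gain from the errors to the disagreement between the exact local minimizers, over all networks and dimensions, is
$$C_p=\frac{p}{2\sqrt{p-1}} .$$
For $p=1$ and $p=\infty$ it is infinite. The lower bounds use two sub-systems of growing dimension with quadratic costs, bound constraints and feasible inexact solutions. The upper bound follows from a maximal $\ell_p$-regularity inequality for the proximal-point iteration of any closed convex function that has a minimizer. For general inexact AMA, with errors in both minimization steps, we bound the gain to the constraint residual uniformly for each $1<p<\infty$, with a larger constant. Errors that decrease at any polynomial rate therefore suffice for asymptotic feasibility.

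## I. Introduction

The alternating minimization algorithm (AMA) [2] splits a strongly convex problem with linear coupling constraints into smaller ones. In distributed model predictive control (MPC), each sub-system solves a local constrained problem, and multipliers drive the local copies of shared variables towards agreement. The local problems are rarely solved exactly, and their errors enter the multipliers and affect every later iteration.

In [1], Pu, Jones and Zeilinger analyse this effect by identifying inexact AMA with the inexact proximal-gradient method of [3] applied to the dual problem. For the distributed algorithm, they obtain convergence when the errors are summable. They also point out that, for merely bounded errors, their general bounds do not settle at a constant. In this paper, we ask for the best possible guarantee on the violation of the coupling constraints. We regard the algorithm as a nonlinear system from errors to residuals and compute its worst-case $\ell_p$ gain.

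Bounded errors are treated in [4] and [5] through inexact oracles, and in [6] for feasibility in dual decomposition. In [7], the authors bound the residual of general inexact averaged iterations. There, an error made $j$ iterations ago has a weight of order $j^{-1/2}$, which is not summable and gives no $\ell_p$ gain.

The closest results come from evolution equations, where a finite gain of this kind is called maximal regularity. For linear analytic semigroups in Hilbert space it holds for all $1<p<\infty$ [8], with a discrete-time counterpart in [9]. It is known to fail in general at the endpoints [10], [11]. Local constraints, however, make AMA nonlinear and non-smooth. For subgradient flows of convex functions, the case $p=2$ is the energy estimate of Brezis [12], see also [13]. We know of no earlier dimension-free result for general convex functions with $p\neq2$, even without a sharp constant.

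Under the assumptions listed in the abstract, we make the following contributions:

- We prove a maximal $\ell_p$-regularity inequality with constant $C_p$ for the inexact proximal-point iteration, for all $1<p<\infty$. It carries over to subgradient flows in Hilbert space.
- We show that general inexact AMA has a problem-independent $\ell_p$ gain for $1<p<\infty$. The non-smooth dual term need not be Lipschitz continuous.
- We show that the worst-case gain of the distributed algorithm is exactly $C_p$ for every admissible step-size, by constructing a matching family of quadratic programs.
- For bounded errors in the distributed algorithm, we prove a Gaussian-type moment bound for the residuals, with the best constant in the exponent.

The results concern the residual of the non-accelerated algorithm. They are not bounds on the distance to the optimizer.

## II. Preliminaries

### A. Notation

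The Euclidean or Hilbert norm is $\|\cdot\|$. For a finite or infinite sequence $e=(e_k)$, we write $\|e\|_p=(\sum_k\|e_k\|^p)^{1/p}$ and $\|e\|_\infty=\sup_k\|e_k\|$. The conjugate of $f$ is $f^\star$. All convex functions are closed and proper. For $1<p<\infty$ we set
$$q=p-1,\qquad C_p=\frac{p}{2\sqrt q}\ \ge 1 .$$
We call a convex function on a Euclidean space *regular* if its gradient is Lipschitz continuous and it attains the minimum value $0$.

### B. Results from convex analysis

We use four standard facts. See [14] for (F1)–(F3), and [12], [15] for (F4).

- **(F1)** A convex function is $\sigma$-strongly convex if and only if its conjugate has a $1/\sigma$-Lipschitz gradient. If $\Phi$ is convex with a $1$-Lipschitz gradient, then $\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle\ge\|\nabla\Phi(x)-\nabla\Phi(y)\|^2$, and $I-\nabla\Phi$ is non-expansive. Proximity operators are non-expansive.
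- **(F2)** For convex $F$ and $h>0$, the envelope $F_h(x)=\min_y\{F(y)+\|x-y\|^2/(2h)\}$ is convex, has a Lipschitz gradient, and has the same minimizers as $F$. If $s\in\partial F(y)$, then $\nabla F_h(y+hs)=s$.
- **(F3)** Let $W\ge0$ be convex and differentiable on a Euclidean space, and let $\rho>0$. Then $U(x)=\min_y\{W(y)+\rho\|x-y\|\}$ is convex, $\rho$-Lipschitz and differentiable. For a minimizer $y$, we have $\nabla U(x)=\nabla W(y)$, and this vector equals $\rho(x-y)/\|x-y\|$ if $y\ne x$.
- **(F4)** If $F$ is regular, every solution of $\dot y=-\nabla F(y)$ exists for all $t\ge0$ and converges to a minimizer, and $\|\nabla F(y(t))\|$ is non-increasing.

## III. Error gain of the inexact alternating minimization algorithm

### A. The inexact proximal-point iteration

The proof of our main inequality uses one storage function for $p\ge2$ and another for $p<2$. They come from the following two lemmas, which are proved in the appendix.

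**Lemma III.1.** *Let $F$ be regular. To each point $y$ one can assign a non-negative function $X_y\in L^1(0,\infty)\cap L^2(0,\infty)$ such that*

1. *$X_y(\xi)=0$ for $\xi\ge\|\nabla F(y)\|^2$;*
2. *$\int_0^\infty X_y(\xi)\,d\xi=F(y)$;*
3. *$\|X_y-X_{y'}\|_{L^2}\le\|y-y'\|$ for all $y,y'$.*

The number $X_y(\xi)$ is the time that the gradient flow from $y$ needs to bring the squared gradient norm down to $\xi$.

**Lemma III.2.** *Let $F$ be regular and $1<p<2$. Let $y_0$ minimize $F$, let $y_1,\dots,y_N$ be arbitrary, and put $s_k=\nabla F(y_k)$. There exist vectors $\pi_k$ and numbers $\ell_k\ge0$, $\zeta_k\in[0,1)$ such that*
$$\sum_{k=1}^N\langle\pi_k,y_k-y_{k-1}\rangle\ge0 \tag{1}$$
*and*
$$\|s_k\|^2=\ell_k^2(1-\zeta_k),\qquad \langle\pi_k,s_k\rangle=\ell_k^p\Big(\frac2p-\zeta_k\Big),\qquad q\|\pi_k\|^2=\ell_k^{2q}(1-q\zeta_k). \tag{2}$$

**Theorem III.3.** *Let $F$ be a convex function on a real Hilbert space and let $y_0$ minimize $F$. Suppose that*
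$$y_k=y_{k-1}-s_k+e_k,\qquad s_k\in\partial F(y_k),\qquad k=1,\dots,N .$$
*Then, for every $1<p<\infty$,*
$$\|s\|_p\le C_p\|e\|_p . \tag{3}$$
*Moreover, for every $2\le p<\infty$ and every $\kappa>0$,*
$$\sum_k\|s_k\|^p\le C_p^2\sum_k\|s_k\|^{p-2}\|e_k\|^2, \tag{4}$$
$$\sum_k\big(\exp(\kappa\|s_k\|^2)-1\big)\le\frac\kappa2\sum_k\|e_k\|^2\big(\exp(\kappa\|s_k\|^2)+1\big). \tag{5}$$

*Proof:* Restrict $F$ to the span of the $y_k$ and $s_k$, subtract its minimum, and put $s_0=0$. By (F2), we may replace $F$ by $F_h$ and $y_k$ by $y_k+hs_k$. This preserves $s_k$ and changes $e_k$ by $h(s_k-s_{k-1})$, which tends to zero with $h$. Hence we may assume that $F$ is regular. Write $d_k=y_k-y_{k-1}=e_k-s_k$ and $a_k=\|s_k\|^2$.

*Step 1: proof of (4) and (5).* Let $\mu$ be non-negative and non-decreasing on $(0,\infty)$, and define
$$S_k=\int_0^\infty\mu(\xi)X_{y_k}(\xi)\,d\xi .$$
Then $S_0=0$ and $S_k\ge0$. If $a_k=0$, then $S_k=0$, so $S_k-S_{k-1}\le0$.

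If $a_k>0$, take any $0<\nu_k\le\mu(a_k)$. For $\xi\ge a_k$ we have $X_{y_k}(\xi)=0$ and $\mu(\xi)\ge\nu_k$. Lemma III.1 therefore gives
$$
\begin{aligned}
S_k-S_{k-1}-\nu_k\big(F(y_k)-F(y_{k-1})\big)
&=\int_0^\infty(\mu-\nu_k)(X_{y_k}-X_{y_{k-1}})\\
&\le\int_0^{a_k}(\mu-\nu_k)(X_{y_k}-X_{y_{k-1}})\\
&\le\frac1{2\nu_k}\int_0^{a_k}(\mu-\nu_k)^2+\frac{\nu_k}2\|d_k\|^2 .
\end{aligned}
$$
By convexity, $F(y_k)-F(y_{k-1})\le\langle s_k,d_k\rangle=\frac12(\|e_k\|^2-a_k-\|d_k\|^2)$. Substituting this and summing over $k$, we obtain
$$0\le\sum_{k:\,a_k>0}\left(\frac{\nu_k}2\|e_k\|^2-\int_0^{a_k}\mu+\frac1{2\nu_k}\int_0^{a_k}\mu^2\right). \tag{6}$$

For $p\ge2$, choose $\mu(\xi)=\xi^{p/2-1}$ and $\nu_k=\frac p{2q}\|s_k\|^{p-2}$. This is admissible because $p\le2q$. The summand in (6) becomes
$$\frac p{4q}\|s_k\|^{p-2}\|e_k\|^2-\frac1p\|s_k\|^p,$$
which proves (4). Hölder's inequality then gives (3) for $p\ge2$.

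Next choose $\mu(\xi)=\exp(\kappa\xi)$ and $\nu_k=(\mu(a_k)+1)/2$. The summand becomes $\frac14(\mu(a_k)+1)\|e_k\|^2-\frac1{2\kappa}(\mu(a_k)-1)$, which proves (5).

*Step 2: proof of (3) for $1<p<2$.* We first show that
$$\frac2{p^2}\Big[(1-\zeta)^{p/2}+q(1-q\zeta)^{p/(2q)}\Big]\le\frac2p-\zeta,\qquad0\le\zeta<1. \tag{7}$$
Equality holds at $\zeta=0$. By the arithmetic–geometric mean inequality with weights $1/p$ and $q/p$, the negative of the derivative of the left side satisfies
$$\frac1p(1-\zeta)^{p/2-1}+\frac qp(1-q\zeta)^{p/(2q)-1}\ge\Big(\frac{1-q\zeta}{1-\zeta}\Big)^{(2-p)/(2p)}\ge1,$$
since $q<1$. This proves (7).

Take $\pi_k$ from Lemma III.2. Young's inequality and (2) give
$$\langle\pi_k,e_k\rangle\le\frac2p\big(C_p\|e_k\|\big)\big(\sqrt q\|\pi_k\|\big)\le\frac2{p^2}\Big[C_p^p\|e_k\|^p+q\,\ell_k^p(1-q\zeta_k)^{p/(2q)}\Big].$$
Subtracting $\langle\pi_k,s_k\rangle$ and using (2) and (7), we get
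$$\langle\pi_k,d_k\rangle\le\frac2{p^2}\big(C_p^p\|e_k\|^p-\|s_k\|^p\big).$$
Summation and (1) prove (3). ∎

The inequality passes to continuous time. We use the following result [16, Ch. 4]. For $e\in L^1(0,T;H)$ and $y_0\in\operatorname{dom}F$, the implicit Euler approximations of $\dot y+\partial F(y)\ni e$, $y(0)=y_0$, with $e$ averaged over each step, converge uniformly to a continuous function, called the mild solution.

**Corollary III.4.** *Let $F$ be convex on a real Hilbert space $H$, let $y_0$ minimize $F$, and let $e\in L^p(0,T;H)$ with $1<p<\infty$ and $T<\infty$. Then the mild solution belongs to $W^{1,p}(0,T;H)$, and $\|e-\dot y\|_{L^p}\le C_p\|e\|_{L^p}$.*

*Proof:* Let $y^h$ be the piecewise linear Euler approximation with step $h=T/N$, and let $e^h$ be the averaged input. Theorem III.3 for $hF$ and Jensen's inequality give $\|e^h-\dot y^h\|_{L^p}\le C_p\|e\|_{L^p}$. Since $e^h\to e$ in $L^p$ and $y^h\to y$ uniformly, the derivatives converge weakly in $L^p$ to $\dot y$. The claim follows from weak lower semi-continuity of the norm. ∎

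### B. Inexact AMA with errors in both steps

**Problem III.5.**
$$\min\ f(x)+g(z)\quad\text{s.t.}\quad Ax+Bz=c .$$

The dual problem is to minimize $\phi+\psi$, where $\phi(\lambda)=f^\star(A^T\lambda)$ and $\psi(\lambda)=g^\star(B^T\lambda)-c^T\lambda$.

> **Algorithm 1** (Inexact AMA [1, Algorithm 3]). Given $\lambda^0$, for $k=1,2,\dots$:
>
> 1. $\tilde x^k=\operatorname{argmin}_x\{f(x)-\langle\lambda^{k-1},Ax\rangle\}+\delta^k$
> 2. $\tilde z^k=\operatorname{argmin}_z\{g(z)-\langle\lambda^{k-1},Bz\rangle+\frac\tau2\|c-A\tilde x^k-Bz\|^2\}+\theta^k$
> 3. $\lambda^k=\lambda^{k-1}+\tau\tilde r^k$, where $\tilde r^k=c-A\tilde x^k-B\tilde z^k$

**Assumption III.6.** The function $f$ is $\sigma$-strongly convex and $g$ is convex. Both may contain indicator functions. The step-size satisfies $\tau>0$ and $\tau\|A\|^2\le\sigma$. The minimum in Step 2 is attained, and the dual problem has a solution $\lambda^\star$.

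We count the initial distance as an error at iteration zero:
$$\varepsilon_0=\|\lambda^0-\lambda^\star\|/\tau,\qquad\varepsilon_k=\|A\delta^k\|+\|B\theta^k\|\quad(k\ge1). \tag{8}$$

**Theorem III.7.** *Under Assumption III.6, the residuals of Algorithm 1 satisfy*
$$\|\tilde r\|_p\le7C_p\|\varepsilon\|_p\quad(2\le p<\infty),\qquad\|\tilde r\|_p\le23C_p^2\|\varepsilon\|_p\quad(1<p<2).$$

*Proof:* Let $z^k$ be the exact minimizer in Step 2, and put $\hat\lambda=\lambda^k+\tau B\theta^k$. Optimality gives $B^T\hat\lambda\in\partial g(z^k)$, hence $Bz^k-c\in\partial\psi(\hat\lambda)$. As in [1], it follows that
$$\lambda^k=\operatorname{prox}_{\tau\psi}\big(\lambda^{k-1}-\tau\nabla\phi(\lambda^{k-1})-\tau A\delta^k\big)-\tau B\theta^k .$$

Put $\Phi(y)=\phi(\tau y)/\tau$, $\Psi(y)=\psi(\tau y)/\tau$ and $Q=I-\nabla\Phi$. The gradient of $\Phi$ is $1$-Lipschitz. Define
$$y_0=\lambda^\star/\tau,\qquad y_k=\operatorname{prox}_\Psi\big(Q(\lambda^{k-1}/\tau)\big).$$
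By (F1), $\|\lambda^k/\tau-y_k\|\le\varepsilon_k$ for all $k\ge0$. Therefore
$$y_k=\operatorname{prox}_\Psi\big(Q(y_{k-1})+w_k\big)\quad\text{with}\quad\|w_k\|\le\varepsilon_{k-1}.$$

Let $n_k=Q(y_{k-1})+w_k-y_k\in\partial\Psi(y_k)$, and let $n_0=-\nabla\Phi(y_0)\in\partial\Psi(y_0)$. Set
$$s_k=\nabla\Phi(y_k)+n_k,\quad d_k=y_k-y_{k-1},\quad u_k=\nabla\Phi(y_k)-\nabla\Phi(y_{k-1}),\quad v_k=n_k-n_{k-1}.$$
Then $s_k-w_k=u_k-d_k$ and $s_{k-1}-w_k=-d_k-v_k$. In particular, Theorem III.3 applies to $F=\Phi+\Psi$ with $e_k=w_k+u_k$. Since $\langle u_k,d_k\rangle\ge\|u_k\|^2$ and $\langle v_k,d_k\rangle\ge0$,
$$\|s_k-w_k\|^2+\|u_k\|^2\le\|d_k\|^2\le\|s_{k-1}-w_k\|^2-\|v_k\|^2. \tag{9}$$
Put $D_k=\|u_k-w_k\|$. Expanding (9) with $s_k-s_{k-1}=u_k+v_k$, and discarding the term $\|v_k-w_k\|^2$, gives the first of the inequalities
$$D_k^2+\|s_k\|^2\le\|s_{k-1}\|^2+2\|w_k\|^2,\qquad\|e_k\|\le2\|w_k\|+D_k. \tag{10}$$
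We now fix a finite horizon $k\le N$ and recall that $s_0=0$.

For $p\ge2$, Hölder's inequality gives $\sum\|s_k\|^{p-2}\|s_{k-1}\|^2\le\sum\|s_k\|^p$. Hence (10) implies
$$\sum\|s_k\|^{p-2}D_k^2\le2\sum\|s_k\|^{p-2}\|w_k\|^2 .$$
By (4), the triangle inequality in this weighted norm, and Hölder's inequality, $\|s\|_p\le(2+\sqrt2)C_p\|w\|_p$.

For $p<2$, raise the first inequality in (10) to the power $p/2$ and sum. With Minkowski's inequality this yields
$$\big(\|D\|_p^2+\|s\|_p^2\big)^{p/2}\le\sum_k\big(D_k^2+\|s_k\|^2\big)^{p/2}\le\|s\|_p^p+2\|w\|_p^p .$$
If $\|D\|_p\le\|s\|_p/(2C_p)$, then (3) and (10) give $\|s\|_p\le4C_p\|w\|_p$. Otherwise the left side above is at least $(1+1/(10C_p^2))\|s\|_p^p$, so $\|s\|_p^p\le20C_p^2\|w\|_p^p$. In both cases $\|s\|_p\le20C_p^2\|w\|_p$.

Finally, (9) gives
$$\|\tilde r^k\|\le\|d_k\|+\varepsilon_{k-1}+\varepsilon_k\le\|s_{k-1}\|+2\varepsilon_{k-1}+\varepsilon_k .$$
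Thus $\|\tilde r\|_p\le\|s\|_p+3\|\varepsilon\|_p$. Letting $N\to\infty$ completes the proof. ∎

**Corollary III.8.** *Under Assumption III.6, if $\|\delta^k\|$ and $\|\theta^k\|$ are $O(k^{-\kappa})$ for some $\kappa>0$, then $A\tilde x^k+B\tilde z^k\to c$.*

*Proof:* Apply Theorem III.7 with $p>\max\{2,1/\kappa\}$. ∎

## IV. The exact gain of inexact AMA for distributed optimization

### A. Distributed optimization problem

Consider $M$ sub-systems. Sub-system $i$ keeps a copy $z_i$ of the part $E_iv$ of the global variable that belongs to it and to its neighbours. The stacked selection matrix $E=[E_1^T,\dots,E_M^T]^T$ has full column rank.

**Problem IV.1.**
$$\min_{z,v}\ \sum_{i=1}^Mf_i(z_i)\quad\text{s.t.}\quad z_i\in\mathbb C_i,\quad z_i=E_iv,\quad i=1,\dots,M.$$

This form includes the distributed MPC problems of [1].

**Assumption IV.2.** Each $f_i$ is $\sigma$-strongly convex and each $\mathbb C_i$ is closed and convex. The problem is feasible, its dual has a solution $\lambda^\star$, and $0<\tau\le\sigma$.

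> **Algorithm 2** (Distributed inexact AMA [1, Algorithm 5]). Set $\lambda^0=0$. For $k=1,2,\dots$:
>
> 1. $\tilde z_i^k=z_i^k+\delta_i^k$, where $z_i^k=\operatorname{argmin}_{z_i\in\mathbb C_i}\{f_i(z_i)-\langle\lambda_i^{k-1},z_i\rangle\}$
> 2. Neighbours average their copies: $\tilde v^k=(E^TE)^{-1}E^T\tilde z^k$
> 3. $\lambda_i^k=\lambda_i^{k-1}+\tau(E_i\tilde v^k-\tilde z_i^k)$

Let $P$ be the orthogonal projection onto $V=\ker E^T$. The disagreement between the exact local minimizers is
$$r^k=-Pz^k .$$
It differs from the measured residual $\tilde r^k=E\tilde v^k-\tilde z^k=-P\tilde z^k$ by at most $\|\delta^k\|$. Definition (8) now reads $\varepsilon_0=\|\lambda^0-\lambda^\star\|/\tau$ and $\varepsilon_k=\|\delta^k\|$.

### B. The worst-case gain

For fixed $\sigma$ and $\tau$, let $\Gamma_p$ be the supremum of $\|r\|_p/\|\varepsilon\|_p$. It is taken over all networks, all dimensions, all instances satisfying Assumption IV.2, and all errors with $0<\|\varepsilon\|_p<\infty$.

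**Theorem IV.3.** *For every $0<\tau\le\sigma$,*
$$\Gamma_p=\frac p{2\sqrt{p-1}}\quad(1<p<\infty),\qquad\Gamma_1=\Gamma_\infty=\infty .$$
*The same values are obtained if we allow only two sub-systems with $f_i=\frac\sigma2\|\cdot\|^2$, bound constraints, $\lambda^0=\lambda^\star$, and feasible inexact solutions $\tilde z_i^k\in\mathbb C_i$.*

*Proof:* Let $f$ be the sum of the local costs and of the indicators of the $\mathbb C_i$. The dual problem is to minimize $f^\star$ over $V$. The iterates stay in $V$, since $\lambda^k=\lambda^{k-1}-\tau P(z^k+\delta^k)$.

On the space $V$, define $\Phi(y)=f^\star(\tau y)/\tau$. Its gradient is $1$-Lipschitz, and $\nabla\Phi(\lambda^{k-1}/\tau)=Pz^k$. By (F1), $\Phi^\star-\frac12\|\cdot\|^2$ is convex. Let $F$ be its conjugate. If $s=\nabla\Phi(x)$, then $x-s\in\partial(\Phi^\star-\frac12\|\cdot\|^2)(s)$, and hence $s\in\partial F(x-s)$.

It follows that $y_0=\lambda^\star/\tau$ minimizes $F$, and that
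$$s_k=Pz^k,\qquad y_k=\lambda^{k-1}/\tau-s_k$$
satisfy $s_k\in\partial F(y_k)$. The errors in Theorem III.3 are
$$e_1=(\lambda^0-\lambda^\star)/\tau,\qquad e_{k+1}=-P\delta^k\quad(k\ge1). \tag{11}$$
Inequality (3) gives $\Gamma_p\le C_p$. The lower bounds are proved in Section V. ∎

**Remark IV.4.** The worst-case gain to the measured residual $\tilde r$ lies between $C_p-1$ and $C_p+1$. Algorithm 2 is a special case of Algorithm 1. Hence Theorem III.7 has the correct order $\sqrt p$ as $p\to\infty$, and it cannot be extended to $p=1$ or $p=\infty$. We do not determine the exact constant for general $g$.

### C. Discussion: bounded errors

The $\ell_\infty$ gain is infinite, but large residuals occur only rarely.

**Corollary IV.5.** *Let Assumption IV.2 hold and let $\|\delta^k\|\le\bar\delta$ for all $k$, with $\bar\delta>0$. For every $0<\beta<1$,*
$$\frac1N\sum_{k=1}^N\exp\Big(\frac{2\beta\|r^k\|^2}{\bar\delta^2}\Big)\le\frac{1+\beta}{1-\beta}+O(1/N). \tag{12}$$
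*The last term can be omitted if $\|\lambda^0-\lambda^\star\|\le\tau\bar\delta$. For every $\beta>1$, the left side is unbounded over instances and horizons, even when $\lambda^0=\lambda^\star$.*

*Proof:* Apply (5) with $\kappa=2\beta/\bar\delta^2$ and the errors (11). We have $\frac\kappa2\|e_k\|^2\le\beta$ for $k\ge2$, and also for $k=1$ if $\|\lambda^0-\lambda^\star\|\le\tau\bar\delta$. Otherwise the term $k=1$ adds a constant that does not depend on $N$. Rearranging gives (12). The case $\beta>1$ is proved in Section V. ∎

**Remark IV.6.** Corollary IV.10 of [1] bounds $\|\lambda^k-\lambda^\star\|$, for quadratic costs, by a geometrically weighted sum of past errors whose ratio depends only on the Hessian. We have $\|r^{k+1}\|\le\|\lambda^k-\lambda^\star\|/\sigma$. Such a bound would therefore give a uniform $\ell_\infty$ gain on the examples of Theorem IV.3, all of which have Hessian $\sigma I$. It follows that the corollary does not hold for general local constraints. Its proof uses strong convexity of the dual objective, which active constraints destroy.

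## V. Worst-case example

The example has one coordinate per iteration, as do the last-iterate lower bounds for subgradient methods in [17], [18]. Here the errors charge the multipliers, and the multipliers then hold the two copies of a coordinate at opposite bounds.

### A. Construction

Let $h=\tau/\sigma$, and let $b\in\mathbb R^N$ have non-negative entries. Two sub-systems each keep a copy of $v\in\mathbb R^N$, with
$$f_1=f_2=\tfrac\sigma2\|\cdot\|^2,\qquad\mathbb C_1=\{z\le b\},\qquad\mathbb C_2=\{z\ge-b\}.$$
The solution is $v=0$, and $\lambda^\star=0=\lambda^0$ is dual optimal. We use errors $\delta_1^k=-w^k$ and $\delta_2^k=w^k$, with $w^k\ge0$ and $w^k=0$ for $k>N$. These keep both inexact solutions feasible.

By symmetry, $z_2^k=-z_1^k$ and $\tilde v^k=0$. With $\omega^k=\lambda_1^k/\sigma$, Algorithm 2 becomes the componentwise recursion
$$z_1^k=\min\{\omega^{k-1},b\},\qquad\omega^k=\omega^{k-1}-h(z_1^k-w^k),\qquad\omega^0=0. \tag{13}$$
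Moreover, $\|r^k\|=\sqrt2\|z_1^k\|$ and $\|\delta^k\|=\sqrt2\|w^k\|$.

Fix $\alpha\in[0,2]$ and define, reading $0^\alpha$ as $0$,
$$W_{j,i}=i^{1-\alpha}\big(j^\alpha-(j-1)^\alpha\big)\quad(1\le j\le i\le N),\qquad W_{j,i}=0\quad(j>i).$$
Iteration $k\le N$ uses the row $j(k)=k$ if $\alpha\le1$, and the row $j(k)=N+1-k$ if $\alpha>1$. The set $I_i=\{k\le N:j(k)\le i\}$ consists of $i$ consecutive iterations. Let $k_i$ be the first of them, and set
$$[w^k]_i=b_iW_{j(k),i}+\frac{b_i}h\,\mathbf 1\{k=k_i\}. \tag{14}$$
We call the second term the start-up error. The vector formed by the first terms has norm $m_{j(k)}$, where
$$m_j^2=\big(j^\alpha-(j-1)^\alpha\big)^2\sum_{i=j}^Nb_i^2\,i^{2-2\alpha}. \tag{15}$$

**Lemma V.1.** *For $1\le k\le N$, we have $\|z_1^{k+1}\|^2\ge\sum_{i=j(k)}^Nb_i^2$.*

*Proof:* As $k$ runs through $I_i$, the numbers $W_{j(k),i}$ are non-increasing and sum to $i$. Every initial segment of them therefore has mean at least $1$. Before iteration $k_i$ the $i$th component of $\omega$ is zero, and $[z_1^k]_i\le b_i$ always holds. For $k\in I_i$, (13) and (14) give
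$$[\omega^k]_i\ge b_i+hb_i\sum_{l=k_i}^k\big(W_{j(l),i}-1\big)\ge b_i .$$
Hence $[z_1^{k+1}]_i=b_i$ for every $i\ge j(k)$. ∎

### B. The lower bound for $1<p<\infty$

Choose
$$\alpha=2-\frac2p,\qquad b_i^2=i^{-2/p}-(i+1)^{-2/p}\quad(i<N),\qquad b_N^2=N^{-2/p}.$$
Then $\sum_{i\ge j}b_i^2=j^{-2/p}$, and Lemma V.1 gives
$$\sum_k\|z_1^k\|^p\ge\sum_{j=1}^N\frac1j\ge\ln N. \tag{16}$$

For $i<N$ we have $b_i^2\le(2-\alpha)i^{\alpha-3}$. The sum in (15) is thus at most $(2-\alpha)\sum_{i\ge j}i^{-\alpha-1}+N^{-\alpha}$. Since $\alpha(2-\alpha)=C_p^{-2}$, it follows that
$$m_j^2\le\gamma_j\,j^{-2/p}\big(C_p^{-2}+4(j/N)^\alpha\big),$$
where the constants $\gamma_j$ do not depend on $N$ and tend to $1$. The function $x\mapsto(C_p^{-2}+4x)^{p/2}$ is Lipschitz on $[0,1]$, and $\sum_{j\le N}j^{-1}(j/N)^\alpha$ is bounded in $N$. Therefore
$$\sum_{j=1}^Nm_j^p\le\big(C_p^{-p}+o(1)\big)\ln N. \tag{17}$$

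The start-up errors have $\ell_p$ norm at most $\|b\|/h=1/h$. Indeed, for $p\le2$ they all occur at $k=1$. For $p>2$ they occur at different iterations, and $(\sum b_i^p)^{1/p}\le\|b\|$. Combining this with (16) and (17),
$$\frac{\|r\|_p}{\|\varepsilon\|_p}\ge\frac{(\ln N)^{1/p}}{(C_p^{-1}+o(1))(\ln N)^{1/p}+1/h}\longrightarrow C_p\qquad(N\to\infty).$$

### C. The endpoints

For $p=1$, choose $\alpha=0$ and $b_i^2=i^{-3}$. Only $w^1$ is non-zero, and $\|w^1\|\le\sqrt{1+\ln N}+2/h$. Lemma V.1 gives $\|z_1^{k+1}\|^2\ge1/(8k^2)$ for $k\le N/2$. The sum of the residuals grows at least like $\ln N$, so $\Gamma_1=\infty$.

For $p=\infty$, choose $\alpha=2$. Fix an integer $i_0\ge1$, and put $b_i^2=1/i$ for $i\ge i_0$ and $b_i=0$ otherwise. By convexity of $x^{-3}$,
$$m_j^2\le(2j-1)^2\int_{j-1/2}^\infty x^{-3}\,dx=2 .$$
Hence $\|w^k\|\le\bar w:=\sqrt2+1/(h\sqrt{i_0})$ for all $k$, whereas $\|z_1^{N+1}\|^2\ge\ln(N/i_0)$. Thus $\Gamma_\infty=\infty$, which completes the proof of Theorem IV.3.

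Finally, given $\beta>1$, choose $i_0$ so large that $2\beta/\bar w^2>1$, and put $\bar\delta=\sqrt2\,\bar w$. Over $N+1$ iterations, the average in (12) is at least
$$\frac{(N/i_0)^{2\beta/\bar w^2}}{N+1},$$
which tends to infinity. This completes the proof of Corollary IV.5.

## VI. Appendix

### A. Proof of Lemma III.1

Let $y(t)$ be the gradient flow from $y$, and put $a(t)=\|\nabla F(y(t))\|^2$. By (F4), $a$ is continuous and non-increasing, and $F(y(t))=\int_t^\infty a$. Define
$$X_y(\xi)=\big|\{t\ge0:a(t)>\xi\}\big|,\qquad\xi>0,$$
where $|\cdot|$ is Lebesgue measure. Then $X_y(\xi)>t$ if and only if $\xi<a(t)$. This gives property 1 and, by Fubini's theorem, property 2.

For a minimizer $y_0$, convexity gives $\frac d{dt}\|y(t)-y_0\|^2\le-2F(y(t))$. Hence
$$\int_0^\infty X_y^2=2\int_0^\infty t\,a(t)\,dt=2\int_0^\infty F(y(t))\,dt\le\|y-y_0\|^2,$$
so $X_y\in L^2$. Furthermore,
$$X_{y(t)}=\max\{X_y-t,0\}=X_y-\int_0^t\mathbf 1_{(0,a(u))}\,du .$$
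The curve $t\mapsto X_{y(t)}$ is therefore continuously differentiable in $L^2$, with derivative $-\mathbf 1_{(0,a(t))}$. It tends to zero as $t\to\infty$.

To prove property 3, let $y'(t')$ be a second flow, with squared gradient norm $a'(t')$. We run the two flows on separate clocks and define
$$Z(t,t')=\|y(t)-y'(t')\|^2-\|X_{y(t)}-X_{y'(t')}\|_{L^2}^2 .$$
By (F4), $Z$ extends continuously to the compact square $[0,\infty]^2$, and $Z(\infty,\infty)\ge0$. Set $a(\infty)=a'(\infty)=0$.

Suppose that $t<\infty$ and $a(t)\ge a'(t')$. Then both $X_{y(t)}$ and $X_{y'(t')}$ vanish outside $(0,a(t))$. Property 2 and convexity give
$$\tfrac12\,\partial_tZ=-\langle\nabla F(y(t)),y(t)-y'(t')\rangle+F(y(t))-F(y'(t'))\le0 .$$
Symmetrically, $\partial_{t'}Z\le0$ if $t'<\infty$ and $a'(t')\ge a(t)$. One of these two cases applies at every point other than $(\infty,\infty)$.

For $\eta>0$, the function $Z+\eta(\exp(-t)+\exp(-t'))$ can thus be strictly decreased at every such point. Its minimum is attained at $(\infty,\infty)$, and so $Z(0,0)+2\eta\ge0$. Letting $\eta\to0$ proves property 3. ∎

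### B. Proof of Lemma III.2

We build a convex storage function by alternately adding a small multiple of $F$ and limiting the slope. The slope limit is the decreasing convex function
$$\rho(t)=\frac{2-p}{\sqrt{pq}}\;t^{-q/(2-p)},\qquad t>0 .$$
At $t=\ell^{p-2}$, direct differentiation gives
$$\rho^2=\frac{(2-p)^2}{pq}\,\ell^{2q},\qquad-\rho\rho'=\frac{2-p}p\,\ell^p,\qquad\tfrac12(\rho^2)''=\ell^2. \tag{18}$$

*Step 1: construction.* For an integer $n\ge2$, put $J=n^2-1$, $t_j=n-j/n$ and $\rho_j=\rho(t_j)$ for $0\le j\le J$. Define
$$U_0=0,\qquad U_j(x)=\min_y\Big\{U_{j-1}(y)+\frac1nF(y)+\rho_j\|x-y\|\Big\},\qquad S=U_J+\frac1nF .$$
By (F3), these functions are convex and differentiable, and $\|\nabla U_j\|\le\rho_j$. They are non-negative and vanish at every minimizer of $F$. Convexity gives
$$\sum_{k=1}^N\langle\nabla S(y_k),y_k-y_{k-1}\rangle\ge S(y_N)-S(y_0)\ge0. \tag{19}$$
If $s_k=0$, then $\nabla S(y_k)=0$, and (2) holds with $\pi_k=0$ and $\ell_k=\zeta_k=0$.

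*Step 2: the gradient at a point.* Fix $x=y_k$ with $s=s_k\ne0$. Write $u_j=\nabla U_j(x)$ and $\pi=\nabla S(x)$. Call an index $j\ge1$ active if $\|u_j\|=\rho_j$.

If $j$ is not active, the minimizer defining $U_j(x)$ is $x$ itself, so $u_j=u_{j-1}+s/n$.

If $j$ is active, let $y$ be a minimizer defining $U_j(x)$. Then $u_j=\nabla U_{j-1}(y)+\nabla F(y)/n$, and $x-y$ is a non-negative multiple of $u_j$. Monotonicity of $\nabla F$ and convexity of $\rho$ give
$$\langle u_j,s\rangle\ge\langle u_j,\nabla F(y)\rangle\ge n\rho_j(\rho_j-\rho_{j-1})\ge-\rho(t_j)\,\rho'(t_j+1/n). \tag{20}$$

Now let $j$ be the last active index, or $j=0$ if there is none. Since $t_J=1/n$, we have $u_i=\pi-t_is$ for all $i\ge j$. Consequently
$$\|\pi-t_is\|\le\rho(t_i)\qquad(i\ge j). \tag{21}$$

*Step 3: the limit $n\to\infty$.* The value $1$ belongs to the grid. If $t_j\ge1$, then (21) gives $(t_j-1)\|s\|\le2\rho(1)$. Thus $t_j$ is bounded above independently of $n$. In particular, $j\ge1$ for large $n$.

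By (20), $|\rho'(t_j+1/n)|\le\|s\|$, so $t_j$ stays bounded away from zero for large $n$. Hence $\pi=u_j+t_js$ is bounded as well.

Pass to a subsequence along which $t_j$ and $\pi$ converge for all $k$ simultaneously. Denote the limits by $t>0$ and $\pi_k$. Then (19) gives (1). Define
$$R(u)=\rho(u)^2-\|\pi_k-us\|^2 .$$
By (21), $R\ge0$ on $(0,t]$. Since $j$ was active, $R(t)=0$. It follows that $R'(t)\le0$. On the other hand, (20) gives
$$R'(t)=2\rho(t)\rho'(t)+2\langle\pi_k-ts,s\rangle\ge0 .$$
Therefore $R'(t)=0$, and then $R\ge0$ on $(0,t]$ forces $R''(t)\ge0$.

Write $t=\ell^{p-2}$. By (18), the inequality $R''(t)\ge0$ says that $\|s\|^2\le\ell^2$. Hence $\|s\|^2=\ell^2(1-\zeta)$ for some $\zeta\in[0,1)$. The equations $R'(t)=0$ and $R(t)=0$ now yield
$$\langle\pi_k,s\rangle=\frac{2-p}p\,\ell^p+t\|s\|^2=\ell^p\Big(\frac2p-\zeta\Big),$$
$$\|\pi_k\|^2=\ell^{2q}\Big(\frac{(2-p)^2}{pq}+\frac{2(2-p)}p+1-\zeta\Big)=\ell^{2q}\Big(\frac1q-\zeta\Big).$$
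These are the identities (2). ∎

## References

[1] Y. Pu, C. N. Jones and M. N. Zeilinger, "Inexact alternating minimization algorithm for distributed optimization with an application to distributed MPC," arXiv:1608.00413, 2016.

[2] P. Tseng, "Applications of a splitting algorithm to decomposition in convex programming and variational inequalities," *SIAM J. Control Optim.*, vol. 29, 1991.

[3] M. Schmidt, N. Le Roux and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," *NIPS*, 2011.

[4] O. Devolder, F. Glineur and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.

[5] I. Necoara and V. Nedelcu, "Rate analysis of inexact dual first order methods: Application to distributed MPC for network systems," arXiv:1302.3129, 2013.

[6] H. Abeynanda, C. Weeraddana, G. H. J. Lanel and C. Fischione, "On the primal feasibility in dual decomposition methods under additive and bounded errors," arXiv:2111.02525, 2021.

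[7] M. Bravo, R. Cominetti and M. Pavez-Signé, "Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces," *Math. Program.*, vol. 175, 2019.

[8] L. de Simon, "Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine," *Rend. Sem. Mat. Univ. Padova*, vol. 34, 1964.

[9] S. Blunck, "Maximal regularity of discrete and continuous time evolution equations," *Studia Math.*, vol. 146, 2001.

[10] J.-B. Baillon, "Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach," *C. R. Acad. Sci. Paris*, vol. 290, 1980.

[11] N. J. Kalton and P. Portal, "Remarks on $\ell_1$ and $\ell_\infty$-maximal regularity for power-bounded operators," *J. Aust. Math. Soc.*, vol. 84, 2008.

[12] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

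[13] W. Arendt and D. Hauer, "Maximal $L^2$-regularity in nonlinear gradient systems and perturbations of sublinear growth," *Pure Appl. Anal.*, vol. 2, 2020.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[15] R. E. Bruck, "Asymptotic convergence of nonlinear contraction semigroups in Hilbert space," *J. Funct. Anal.*, vol. 18, 1975.

[16] V. Barbu, *Nonlinear Differential Equations of Monotone Types in Banach Spaces*. Springer, 2010.

[17] N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," *COLT*, 2019.

[18] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," arXiv:2307.11134, 2023.
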